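\documentclass[10pt]{article}
\usepackage{fullpage,booktabs,natbib,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AK}{\mathtt{AKround}}
\newcommand{\NM}{\mathtt{NoisyMax}}
\newcommand{\Cond}{\mathtt{Cond}}

\title{Simulating Differentially Private Mechanisms\\ with Santha--Vazirani Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that differential privacy does not need unbiased or independent random bits.
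In a Santha--Vazirani source, an adversary who sees the earlier bits may bias each new bit by up to $\gamma<1$.
Such sources cannot support encryption.
Dodis, L\'opez-Alt, Mironov, and Vadhan (CRYPTO, 2012) showed that they do suffice to answer a single low-sensitivity query privately.
We prove that they suffice for \emph{every} differentially private mechanism with finitely many outputs, pure or approximate.
For constant failure probability, our simulation turns $\eps$-privacy into $O(\eps^h)$-privacy, where $h=1-\log_2(1+\gamma)$, with no loss in the size of the dataset, the dimension, or the number of outputs.
We also prove that the exponent $h$ is optimal.
Our main tool can be phrased in terms of the shared-threshold rounding used by Kalavasis, Karbasi, Larsen, Velegkas, and Zhou (ICML, 2024) for replicable learning, applied to the output distribution of the mechanism.
\end{abstract}

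\section{Introduction}
Differential privacy \citep{dmns} protects individuals by means of random noise, and its proofs assume that the noise is generated from perfectly uniform bits.
Physical generators can be biased and correlated, and their quality is a concern in deployments \citep{gl20}.
It is therefore important to know how much of the theory survives when the bits are imperfect.
The classical model for this question is the following.

\begin{definition}[SV Source \citep{sv86}]\label{def:sv}
Let $\gamma\in(0,1)$. A distribution over bit sequences $r_1,r_2,\dots$ is a $\gamma$-SV source if
$\Pr[r_i=1\mid r_1,\dots,r_{i-1}]\in[\frac{1-\gamma}{2},\frac{1+\gamma}{2}]$ for every $i$ and every value of the earlier bits.
\end{definition}

Throughout the paper, $\gamma$ is fixed, constants may depend on it, and
\[
a=\frac{1+\gamma}{2},\qquad h=\log_2\frac1a\in(0,1).
\]
Thus each bit has min-entropy at least $h$ given the past.
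No deterministic procedure extracts even one nearly unbiased bit from all such sources \citep{sv86}.
They can still replace uniform bits in every bounded-error polynomial-time algorithm \citep{vv85,cg88}, but they cannot support encryption, commitment, or secret sharing \citep{mp90,dops04}.
We ask on which side of this divide differential privacy lies.

Two datasets are \emph{neighbors} if they differ in one record.
A mechanism is a deterministic procedure $M(x;r)$ that reads a dataset $x$ and a bit sequence $r$, and halts with probability one.

\begin{definition}[SV-Privacy \citep{dlmv12}]\label{def:priv}
A mechanism $M$ is $(\eps,\delta)$-private under a source $\nu$ if, for all neighbors $x,x'$ and all sets $S$ of outputs,
\[
\Pr_{r\sim\nu}[M(x;r)\in S]\le e^{\eps}\Pr_{r\sim\nu}[M(x';r)\in S]+\delta .
\]
It is $(\eps,\delta)$-DP if this holds under the uniform source, and $(\eps,\delta)$-SV-private if it holds under every $\gamma$-SV source.
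The guarantee is called pure when $\delta=0$.
\end{definition}

\citet{dlmv12} showed that additive-noise mechanisms are not SV-private for small $\eps$.
They then designed a pure SV-private mechanism that answers one integer-valued query of sensitivity one with error $\mathrm{poly}(1/\eps)$.
To our knowledge, it has remained open whether the rest of differential privacy can be based on SV sources.
Table~\ref{tab} compares their result with ours.

\begin{table}[ht]
\centering
\caption{Guarantees for constant failure probability. The notation $\widetilde O$ hides logarithms of $d$, $1/\eps$, and $1/\delta$.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Task & Privacy & Uniform bits & SV source\\
\midrule
\textbf{Prior Work} \citep{dlmv12}\\
One counting query (error) & pure & $O(1/\eps)$ & $\mathrm{poly}(1/\eps)$\\
\midrule
\textbf{Our Work} (Corollary~\ref{cor})\\
$d$ counting queries (maximum error) & pure & $O(d/\eps)$ & $O(d/\eps^{1/h})$\\
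$d$ counting queries (maximum error) & $(\eps,\delta)$ & $\widetilde O(\sqrt d/\eps)$ & $\widetilde O(\sqrt d/\eps^{1/h})$\\
Selection among $k$ candidates (loss in score) & pure & $O(\log k/\eps)$ & $O(\log k/\eps^{1/h})$\\
Any statistical task with finite range (samples) & pure & $O(m/\eps)$ & $O(m/\eps^{1/h})$\\
\bottomrule
\end{tabular}
\end{table}

With uniform bits, one passes from a single query to richer tasks by composition.
That argument is not available here.
An SV source can let its later bits depend on its earlier ones, so later answers may reveal the noise that protected the first.
Moreover, an event that depends on $t$ bits can have its probability changed by a factor exponential in $t$, while pure privacy requires the ratio of two such probabilities to stay close to one.

\subsection{Our Contribution}
We answer the question with a general simulation theorem, proved in Section~\ref{sec:alg}.

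\begin{theorem}[Simulation by Algorithm~\ref{alg}]\label{thm:main}
There is a constant $C=C(\gamma)$ for which the following holds.
Let $\eps\in(0,1]$, $\beta\in(0,1/100]$, and $0\le\delta\le\eps\beta/4$. Put
\[
\eps'=C\eps^{h}\ln^{C}(1/\beta),\qquad \beta'=C\beta^{h/4},
\]
and assume $\eps'\le1$.
For every $(\eps,\delta)$-DP mechanism $M$ with a finite output set $\Y$, there is a mechanism $M'$ with outputs in $\Y$ and the following properties.
\begin{enumerate}
\item[(i)] $M'$ is $(\eps',\beta')$-SV-private. If $\delta=0$, it is $(\eps',0)$-SV-private.
\item[(ii)] For every dataset $x$ and every $B\subseteq\Y$, if $\Pr[M(x)\in B]\le\beta$ under uniform bits, then $\Pr[M'(x)\in B]\le\beta'$ under every $\gamma$-SV source.
\end{enumerate}
\end{theorem}

Property (ii) transfers all high-probability accuracy guarantees of $M$ at once.
One cannot also ask that $M'(x)$ be close to $M(x)$ in distribution, since $M'$ would then extract unbiased bits.
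Neither $\eps'$ nor $\beta'$ depends on $|\Y|$ or on the datasets.

In a \emph{statistical task}, the records are i.i.d.\ from an unknown distribution, and that distribution determines which outputs are correct.
PAC learning is an example.
The next result is derived in Appendix~\ref{app:alg}.

\begin{corollary}[Applications]\label{cor}
Let $\eps\in(0,1]$.
The bounds for counting queries and selection in Table~\ref{tab} hold for every constant failure probability.
Further, suppose that a statistical task with finitely many outputs has a $(1,\delta_0)$-DP algorithm with $m$ samples and failure probability $\beta^2$, where $2\delta_0\le\beta\le1/100$.
Then it has an $(\eps,O(\beta^{h/4}))$-SV-private algorithm with $m\,\eps^{-1/h}\ln^{O(1)}(1/\beta)$ samples and failure probability $O(\beta^{h/4})$.
This algorithm is pure if $\delta_0=0$.
\end{corollary}

Our approach has a parallel in the replicable halfspace learner of \citet{kklvz24}.
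Their algorithm has a step whose instability grows with the dimension, so they first reduce the dimension using randomness that is shared between executions and oblivious to the data.
They then round with the scheme of \citet{ak17}, which is unbiased and, when its thresholds are shared, stable.

In our setting, the two executions run on neighboring datasets.
The dimension-dependent step is choosing an output by a noisy maximum.
We show that its privacy loss under an SV source is polynomial in the number of outputs that are in contention, which may be as large as $|\Y|$.
To reduce this number, we apply Alon--Klartag rounding to the \emph{vector of output probabilities} of $M$.
A coarse grid sends almost all coordinates to zero and leaves $O(\log(1/\beta))$ contenders.
Since the rounding is unbiased, they are likely to be accurate answers.
Since the thresholds are shared, each output drops out at nearly the same grid width for two neighbors.

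The thresholds must also come from the source.
This causes no difficulty for privacy, because they need not be secret and only have to avoid a small set of bad values.
For pure privacy we add one dummy candidate, which makes the mechanism private for \emph{every} value of the thresholds.

Our second result, proved in Section~\ref{sec:lb}, shows that the loss from $\eps$ to $\eps^h$ is unavoidable.

\begin{theorem}[The Exponent Is Optimal]\label{thm:lb}
Let $n\ge2$ and $\eps\le 1$, and let $M$ be an $(\eps,\delta)$-SV-private mechanism from $\{0,1\}^n$ to $\{0,1\}$.
Suppose that under uniform bits $M(0^n)=0$ and $M(1^n)=1$, each with probability at least $2/3$.
Then $\eps+\delta=\Omega(n^{-h}/\log n)$.
\end{theorem}

With uniform bits, the Laplace mechanism solves this task with $\eps=O(1/n)$ and any constant failure probability.
Hence $h$ cannot be replaced by a larger exponent in Theorem~\ref{thm:main}.

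\paragraph{Computationally Efficient Reductions from Replicability.}
Theorem~\ref{thm:main} is information-theoretic, as Algorithm~\ref{alg} enumerates $\Y$.
If $\delta>0$ is allowed, there is an efficient route from replicable algorithms.
An algorithm is \emph{$\rho$-replicable} if two runs on independent samples with the same uniform coins agree with probability at least $1-\rho$ \citep{ilps22}.
The following adapts the reduction of \citet{gkm21} and \citet{bun23}, and is proved in Appendix~\ref{app:eff}.

\begin{proposition}[Efficient Reduction]\label{prop}
For every $\xi>0$ there is $\rho=\rho(\gamma,\xi)>0$ for which the following holds.
Suppose that a statistical task has a polynomial-time $\rho$-replicable algorithm with $m$ samples and failure probability $\rho$.
Then, for all $\eps,\delta\in(0,1/2]$, it has an $(\eps,\delta)$-SV-private algorithm that uses $O_\xi(m\,\eps^{-1/h}\log(1/\delta))$ samples and expected polynomial time.
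Its failure probability is at most $\xi$ under every $\gamma$-SV source independent of the sample.
\end{proposition}

This applies, for instance, to the dimension-free learner of \citet{kklvz24}.
It does not replace Theorem~\ref{thm:main}.
It gives neither pure privacy nor worst-case accuracy, and converting a DP algorithm into a replicable one can square its sample complexity \citep{bun23}.

\subsection{Related Work}
The closest technique to ours is the Poisson private representation of \citet{ppr24}.
To compress a DP mechanism, they rank outputs using public randomness and then choose among them privately, with weights that are a power of the ranking score.
Their analysis assumes perfect randomness.
The ratios $p(y)/u_y$ that we use are those of priority sampling \citep{dlt07}, and our selection step is a discrete form of report-noisy-max \citep{dr14}.
What is new is the analysis of that step under SV sources, the dummy candidate, and the resulting simulation theorem.

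\paragraph{Privacy with Imperfect Randomness.}
\citet{dlmv12} proved that SV-privacy forces neighboring datasets to map most coin sequences to the same output, a property they call consistent sampling.
This is why tools from replicability are relevant.
\citet{dy15} ruled out differential privacy for broader classes of sources, including weak and block sources, and \citet{yl18} studied bias-control limited sources.
\citet{csv25} study the separate question of how \emph{many} uniform bits privacy requires.

\paragraph{Condensers.}
\citet{dmoz23} showed that an SV source can be condensed deterministically so that rare events remain rare.
We use this phenomenon to draw the thresholds.
It does not give privacy by itself, since it does not control the ratio of two probabilities.

\section{The Main Tool: Rounding the Output Distribution}\label{sec:tool}
Let $p$ be a probability vector on $\Y$.
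Let $\Omega=\{1/|\Y|,2/|\Y|,\dots,1\}^{\Y}$ be the set of threshold vectors.
For a width $g>0$ and $u\in\Omega$, Alon--Klartag rounding to the grid $g\mathbb Z$ is
\[
\AK_{g,u}(p)[y]=g\Big(\lfloor p(y)/g\rfloor+\one\big\{u_y\le p(y)/g-\lfloor p(y)/g\rfloor\big\}\Big).
\]
With continuous thresholds its expectation is $p(y)$. For uniform $u\in\Omega$ it is at most $p(y)$.
Coordinate $y$ is rounded to a nonzero value exactly when $g\le p(y)/u_y$.
We call this critical width the \emph{priority} of $y$, and convert it to a \emph{score}:
\begin{equation}\label{eq:score}
\pi_y=\frac{p(y)}{u_y},\qquad s_y=\frac2h\log_2\pi_y\in\mathbb R\cup\{-\infty\}.
\end{equation}
Two distributions that are rounded with the same thresholds have scores that differ by $(2/h)\log_2(p(y)/p'(y))$.
Since $2/\ln2<3$, we get the following.

\begin{lemma}[Stability of Scores]\label{lem:stable}
Let $s,s'$ be the scores of $p,p'$ for the same $u$.
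If $|\ln p(y)-\ln p'(y)|\le\eps$, then $|s_y-s'_y|\le3\eps/h$.
\end{lemma}

For any score vector $s$ with a finite entry, define the \emph{weight} of a candidate and the \emph{crowding} of $s$ by
\[
w_y(s)=a^{\max s-s_y},\qquad W(s)=\sum_y w_y(s)\ge1 .
\]
The crowding is a smooth count of the candidates near the top.
For the scores in \eqref{eq:score}, we have $w_y(s)=(\pi_y/\max\pi)^2$.
The next lemma, proved in Appendix~\ref{app:tool}, is our dimension reduction.

\begin{lemma}[Rounding Leaves Few Contenders]\label{lem:few}
Let $\beta\le1/100$, $L=\ln(1/\beta)$, and $B\subseteq\Y$ with $p(B)\le\beta$.
Call $u\in\Omega$ good for $(p,B)$ if the scores \eqref{eq:score} satisfy
\[
W(s)\le5L\qquad\text{and}\qquad\sum_{y\in B}w_y(s)\le2L\sqrt\beta .
\]
Then all but a $2\sqrt\beta$ fraction of $\Omega$ is good for $(p,B)$.
\end{lemma}

\section{Simulating an Arbitrary Mechanism: Algorithm~\ref{alg}}\label{sec:alg}
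We now prove Theorem~\ref{thm:main}.
Let $p_x$ be the law of $M(x)$ under uniform bits.
We will repeatedly use that, after conditioning on a finite prefix, the remaining bits of a $\gamma$-SV source again form a $\gamma$-SV source.

\paragraph{Description of Algorithm~\ref{alg}.}
The algorithm reads the source in two stages.
The first stage draws the thresholds through the following non-explicit condenser.
It is a variant of the result of \citet{dmoz23}, and Appendix~\ref{app:tools} gives a short direct proof.

\begin{lemma}[Rare Events Stay Rare]\label{lem:cond}
For every finite set $\Omega$ there are an integer $t$ and a map $\Cond:\{0,1\}^t\to\Omega$ such that, for all $A\subseteq\Omega$ and all $\gamma$-SV sources,
$\Pr[\Cond(r_1,\dots,r_t)\in A]\le C_0(|A|/|\Omega|)^{h/2}$.
Here $C_0$ depends only on $\gamma$.
\end{lemma}

The second stage is the routine $\NM_\Delta(s)$, where $\Delta\in(0,1/4]$.
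Put $b=\lfloor\log_2(1/\Delta)\rfloor$, and visit the candidates in a fixed order, including those of score $-\infty$.
For candidate $y$, read bits up to and including the first zero, and let $G_y$ be the number of ones read.
Then read $b$ more bits as the binary digits of a number $U_y\in[0,1)$.
Set $Z_y=G_y+U_y$.
The routine returns the first candidate that maximizes $s_y+Z_y$.
The way it parses the bits does not depend on $s$.
Its guarantees are proved in Appendix~\ref{app:alg}.

\begin{lemma}[Noisy Maximum under SV Sources]\label{lem:nm}
There is $C_1=C_1(\gamma)$ such that the following hold under every $\gamma$-SV source and for every candidate $y$.
\begin{enumerate}
\item[(a)] $\Pr[\NM_\Delta(s)=y]\le2w_y(s)$.
\item[(b)] Suppose that $s,s'$ are finite on the same candidates and differ there by at most $\Delta$, and that $W(s)\le W$.
Then $\Pr[\NM_\Delta(s)=y]$ and $\Pr[\NM_\Delta(s')=y]$ are within a factor $1+C_1\Delta^hW^{C_1}$ of each other.
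\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{SV-Private Simulation $M'$ of $M$ on Input $x$}\label{alg}
\begin{algorithmic}[1]
\STATE $L\gets\ln(1/\beta)$, \quad $\Delta\gets9L\eps/h$
\STATE $u\gets\Cond(r_1,\dots,r_t)$ \hfill (does not depend on $x$)
\STATE $s_y\gets(2/h)\log_2(p_x(y)/u_y)$ for all $y\in\Y$ \hfill (cf.\ Section~\ref{sec:tool})
\STATE $\bar s\gets s$
\IF{$\delta=0$}
\STATE append to $\bar s$ a dummy candidate $\bot$ with score $\max s+(L/h)\log_2\big(W(s)/(10L)\big)$
\ENDIF
\STATE $y\gets\NM_\Delta(\bar s)$ \hfill (reads $r_{t+1},r_{t+2},\dots$)
\STATE \textbf{return} $y$, or a fixed element of $\Y$ if $y=\bot$
\end{algorithmic}
\end{algorithm}

We take $C\ge36/h$, so that the assumption $\eps'\le1$ implies $\Delta\le1/4$.
We also take $C$ large enough that
\[
\eta:=C_1\Delta^h(10L+1)^{C_1}\le\eps'.
\]

\paragraph{Correctness of Algorithm~\ref{alg}.}
Let $p_x(B)\le\beta$.
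By Lemmas~\ref{lem:few} and~\ref{lem:cond}, $u$ is good for $(p_x,B)$ except with probability $O(\beta^{h/4})$.
Condition on a prefix $r_1,\dots,r_t$ for which it is good.
Then $W(s)\le5L$.
So the dummy, if present, scores below $\max s$ and has weight
\[
\big(W(s)/(10L)\big)^L\le2^{-L}\le\sqrt\beta .
\]
By Lemma~\ref{lem:nm}(a), the winner lies in $B\cup\{\bot\}$ with probability at most $(4L+2)\sqrt\beta=O(\beta^{h/4})$.
This proves (ii).

\paragraph{Privacy of Algorithm~\ref{alg} when $\delta=0$.}
Fix neighbors $x,x'$ and condition on an \emph{arbitrary} prefix $r_1,\dots,r_t$.
Let $s,s'$ be the scores for $x,x'$, and let $\bar s,\bar s'$ include the dummy.

We first check that $\bar s$ and $\bar s'$ are close.
The distributions $p_x,p_{x'}$ have the same support.
On it, Lemma~\ref{lem:stable} gives $|s_y-s'_y|\le\Delta_0:=3\eps/h$.
Hence $\max s$ changes by at most $\Delta_0$, and each weight changes by a factor of at most $2^{2h\Delta_0}$.
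The score of the dummy therefore changes by at most $(1+2L)\Delta_0\le\Delta$.

We next bound the crowding.
If $W(s)\le10L$, the dummy does not raise the maximum, and $W(\bar s)\le10L+1$.
Otherwise the dummy has the top score, and since $L\ge1$,
\[
W(\bar s)=1+W(s)\big(10L/W(s)\big)^L\le1+10L .
\]
By Lemma~\ref{lem:nm}(b), the conditional probabilities of each output under $x$ and $x'$ are within a factor $1+\eta\le e^{\eps'}$.
The prefix has the same law for both datasets, so averaging over it proves pure SV-privacy.

\paragraph{Privacy of Algorithm~\ref{alg} when $\delta>0$.}
Fix neighbors $x,x'$, and let $F=F_1\cup F_2$, where
\[
F_1=\{y:p_x(y)>e^{2\eps}p_{x'}(y)\},\qquad F_2=\{y:p_{x'}(y)>e^{2\eps}p_x(y)\}.
\]
Privacy of $M$ gives $p_x(F_1)\le e^\eps p_{x'}(F_1)+\delta\le e^{-\eps}p_x(F_1)+\delta$.
Hence $p_{x'}(F_1)\le p_x(F_1)\le2\delta/\eps$.
The symmetric bound holds for $F_2$, so both $p_x(F)$ and $p_{x'}(F)$ are at most $4\delta/\eps\le\beta$.

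Except with probability $O(\beta^{h/4})$, the vector $u$ is good for both $(p_x,F)$ and $(p_{x'},F)$.
Condition on such a prefix.
Let $\tilde s,\tilde s'$ be obtained from $s,s'$ by setting the scores in $F$ to $-\infty$.
Since $2L\sqrt\beta<1$, no top-scoring candidate lies in $F$, and so $W(\tilde s)\le5L$.
The vectors $\tilde s,\tilde s'$ are finite on the same candidates, where they differ by at most $6\eps/h\le\Delta$ by Lemma~\ref{lem:stable}.

On the same bits, $\NM_\Delta(s)$ and $\NM_\Delta(\tilde s)$ differ only if the former lies in $F$.
By Lemma~\ref{lem:nm}(a), this has probability at most $4L\sqrt\beta$.
The same holds for $s'$ and $\tilde s'$.
Applying Lemma~\ref{lem:nm}(b) to $\tilde s,\tilde s'$ and using $\eta\le1$, we get for every $S\subseteq\Y$
\[
\Pr[\NM_\Delta(s)\in S]\le(1+\eta)\Pr[\NM_\Delta(s')\in S]+12L\sqrt\beta .
\]
Averaging over the prefix gives $(\eps',O(\beta^{h/4}))$-SV-privacy.
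Enlarging $C$ if necessary completes the proof of Theorem~\ref{thm:main}.

\paragraph{Running Time of Algorithm~\ref{alg}.}
Given $p_x$ and $u$, the algorithm uses $O(|\Y|\log(2/\eps))$ bits and real arithmetic operations in expectation.
When $\delta=0$, the privacy proof holds for any map $\Cond$.
In that case, for a constant failure probability, we may pad $|\Y|$ to a power of two, use the explicit condenser of Lemma~\ref{lem:dmoz}, and take $\beta$ to be a small enough constant.
The simulation then takes time polynomial in $|\Y|$ and $\log(1/\eps)$.
This is efficient for selection, but not for $d$ counting queries.

\section{Optimality of the Exponent}\label{sec:lb}
We now prove Theorem~\ref{thm:lb}.
The source first steers towards the coins on which two neighbors disagree, and then favors one direction of disagreement.
The first step is a control bound in the spirit of \citet{lls89}.
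The second is the reweighting idea of \citet{rvw04}.

\begin{lemma}[Steering]\label{lem:steer}
If $A\subseteq\{0,1\}^t$ has uniform measure $\mu$, then some $\gamma$-SV source lands in $A$ with probability at least $\mu^h$.
\end{lemma}
\begin{proof}
We use induction on $t$, the cases $t=0$ and $\mu=0$ being trivial.
Let $\mu_1\ge\mu_2$ be the conditional measures of $A$ given the two values of the first bit.
Give probability $a$ to the better value.
As $2^{-h}=a$, it suffices to show that $a\mu_1^h+(1-a)\mu_2^h\ge a(\mu_1+\mu_2)^h$.
Equivalently, $f(z)=a+(1-a)z^h-a(1+z)^h$ should be nonnegative on $[0,1]$.
We have $f(0)=f(1)=0$.
Also, $f'(z)$ has the sign of $(1-a)(1+1/z)^{1-h}-a$, which is decreasing in $z$.
So $f$ first increases and then decreases, and is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
On the same uniform bits, $M(0^n)$ and $M(1^n)$ differ with probability at least $1/3$.
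Hence, for some neighbors $x,x'$, the function $\phi(r)=M(x;r)-M(x';r)\in\{-1,0,1\}$ is nonzero with probability at least $1/(3n)$.
For large $t$, the $t$-bit prefixes on which both runs halt and disagree have measure at least $1/(4n)$.
By SV-privacy, $|\E\phi|\le\theta:=e^\eps-1+\delta$ under every $\gamma$-SV source.

Let $\kappa=\gamma/\log_2(4n)$ and $\gamma'=\gamma-\kappa$.
The exponent $h'=1-\log_2(1+\gamma')$ is at most $h+2\kappa$.
Lemma~\ref{lem:steer}, applied with $\gamma'$, gives a $\gamma'$-SV source $\nu$ with
\[
\E_\nu\phi^2\ge(4n)^{-h'}\ge\tfrac14(4n)^{-h}.
\]
Let $\nu_+$ have density $(1+\kappa\phi)/(1+\kappa\E_\nu\phi)$ with respect to $\nu$.
Given any prefix, this changes the odds of the next bit by a factor of at most $(1+\kappa)/(1-\kappa)$.
Since $\frac{1+\gamma'}{1-\gamma'}\cdot\frac{1+\kappa}{1-\kappa}\le\frac{1+\gamma}{1-\gamma}$, the source $\nu_+$ is $\gamma$-SV.
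Therefore
\[
\kappa\E_\nu\phi^2=(1+\kappa\E_\nu\phi)\,\E_{\nu_+}\phi-\E_\nu\phi\le3\theta .
\]
As $\theta\le2\eps+\delta$, the theorem follows.
\end{proof}

\section{Conclusion}
We have shown that SV sources can replace uniform bits in every differentially private mechanism with finite range, and we have determined the exponent of the loss in $\eps$.
Two questions remain.
The first is whether the bounds for $d$ counting queries can be attained in time polynomial in $d$.
The second concerns the joint dependence on $d$ and $\eps$.
Our pure bound $O(d/\eps^{1/h})$ has the right exponent in each parameter separately, by \citet{ht10} and Theorem~\ref{thm:lb}, but we do not know whether the product is necessary.

\appendix

\section{Deferred Tools}\label{app:tools}
The following result is used only for the claims about running time.

\begin{lemma}[Explicit Condenser \citep{dmoz23}]\label{lem:dmoz}
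For all constants $\gamma,\zeta\in(0,1)$ there are a constant $K$ and a deterministic polynomial-time map from $O(\ell)$ bits to $\ell$ bits with the following property.
On every $\gamma$-SV source, its output is within total variation distance $\zeta$ of a distribution of min-entropy at least $\ell-K$.
In particular, a set of uniform measure $\mu$ is hit with probability at most $\zeta+2^K\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Choose $\Cond$ uniformly at random, and fix a nonempty $A$ with $\mu=|A|/|\Omega|$.
Let $(\chi_r)_{r\in\{0,1\}^k}$ be independent Bernoulli variables of mean $\mu$, and let
\[
V_k=\max_\nu\sum_{r\in\{0,1\}^k}\nu(r)\chi_r,\qquad e_k=\E V_k,
\]
where $\nu$ ranges over the $\gamma$-SV distributions on $k$ bits.
The largest probability with which a source can make $\Cond$ land in $A$ has the law of $V_t$.

If $\nu$ attains the maximum, resampling $\chi_r$ lowers $V_k$ by at most $\nu(r)$.
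Since $\sum_r\nu(r)^2\le\max_r\nu(r)\le a^k$, the one-sided form of the Efron--Stein inequality gives $\mathrm{Var}(V_k)\le a^k$.

Optimizing over the first bit shows that $V_{k+1}$ is distributed as
\[
a\max(V_k,V_k')+(1-a)\min(V_k,V_k')=\frac{V_k+V_k'}{2}+\frac\gamma2|V_k-V_k'|,
\]
where $V_k'$ is an independent copy of $V_k$.
Now $\E|V_k-V'_k|\le\min\{2e_k,\sqrt{2a^k}\}$, so
\[
e_k\le e_{k+1}\le\min\{2a\,e_k,\ e_k+a^{k/2}\}.
\]
Start from $e_0=\mu$. Use the first bound up to $k_0=\lceil\log_2(1/\mu)\rceil$, and the second afterwards.
Since $2^{k_0}\mu\le2$ and $a^{k_0}\le\mu^h$, we get for every $t$
\[
e_t\le2\mu^h+\frac{\mu^{h/2}}{1-\sqrt a}.
\]
By Chebyshev's inequality, $V_t>e_t+\mu$ has probability at most $|\Omega|^2a^t$.
This is below $2^{-|\Omega|}$ for large $t$.
A union bound over all $A$ gives the lemma with $C_0=3+1/(1-\sqrt a)$.
\end{proof}

\section{Details for Section~\ref{sec:tool}}\label{app:tool}
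\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $u$ be uniform in $\Omega$.
We first show that some coordinate survives rounding at width $1/L$.
This is certain if some $p(y)\ge1/L$.
Otherwise, the events $\{\pi_y\ge1/L\}$ are independent and have probabilities at least $Lp(y)-1/|\Y|$.
These sum to $L-1$, so $\Pr[\max\pi<1/L]\le e^{1-L}=e\beta$.

When $\max\pi\ge1/L$, we have $w_y(s)\le X_y:=\min\{1,L^2\pi_y^2\}$.
We bound $X_y$ by an average of roundings over the widths:
\[
X_y=2L^2\int_0^{1/L}g\,\one\{\pi_y\ge g\}\,dg\le2L^2\int_0^{1/L}\AK_{g,u}(p)[y]\,dg .
\]
Each rounding has expectation at most $p(y)$, so $\E X_y\le2Lp(y)$.
The $X_y$ are independent and lie in $[0,1]$.
Using $\E e^{X_y}\le\exp((e-1)\E X_y)$, we obtain
\[
\Pr\Big[\sum_yX_y>5L\Big]\le\exp\big(2(e-1)L-5L\big)\le\beta .
\]
By Markov's inequality, $\sum_{y\in B}X_y>2L\sqrt\beta$ has probability at most $\sqrt\beta$.
The three failure probabilities add up to $(e+1)\beta+\sqrt\beta\le2\sqrt\beta$.
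\end{proof}

\section{Details for Algorithm~\ref{alg}}\label{app:alg}
\begin{proof}[Proof of Lemma~\ref{lem:nm}]
We begin with three facts about the noise $Z=G+U$ of one candidate.
They hold conditionally on any value of the bits read before that candidate.
For all integers $g,\ell\ge0$, all real $z$, and all closed intervals $J$ of length $4\Delta$,
\begin{align}
\Pr[Z\ge z]&\le\Pr[G\ge\max\{0,\lfloor z\rfloor\}]\le a^{z-1},\label{eq:tail}\\
\Pr[G\ge g+\ell]&\ge(1-a)^\ell\Pr[G\ge g],\label{eq:up}\\
\Pr[G\ge g,\ Z\in J]&\le10\Delta^h\Pr[G\ge g].\label{eq:anti}
\end{align}
The first two hold because $G\ge g$ means that the first $g$ bits are ones.
For the third, note that $\Delta\le2^{-b}<2\Delta$.
Thus $J$ contains at most five possible values of $Z$.
Given $G$, each value of $U$ has probability at most $a^b=2^{-bh}\le2\Delta^h$.

Subtract a common constant from $s$ and $s'$ so that $\max s=0$.
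Then $w_j:=w_j(s)=a^{-s_j}$.
Put $T_j=s_j+Z_j$.
The noise is nonnegative, so $\max_jT_j\ge0$.
We may assume that $s_y$ is finite, as otherwise $y$ never wins.

\emph{Part (a).}
If $y$ wins, then $Z_y\ge-s_y$.
By \eqref{eq:tail}, this has probability at most $w_y/a\le2w_y$.

\emph{Part (b).}
Let $D=T_y-\max_{j\ne y}T_j$, where an empty maximum is $-\infty$.
If $D>2\Delta$, then $y$ wins under both $s$ and $s'$.
If $D<-2\Delta$, it loses under both.
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Pr[|D|\le2\Delta]\le C_1\Delta^hW^{C_1}\Pr[D>2\Delta].
\end{equation}
We prove this conditionally on the bits read for the candidates before $y$.
These bits fix $R=\max_{j<y}T_j$.
Define
\[
\tau=\max\{R,0\},\qquad g=\max\{0,\lfloor\tau-2\Delta-s_y\rfloor\},\qquad q=\Pr[G_y\ge g].
\]
The source has a great deal of control over $q$, but $q$ will appear on both sides of \eqref{eq:goal}.

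Suppose that $|D|\le2\Delta$.
Since $\max_jT_j\ge\tau$, we have $T_y\ge\tau-2\Delta$, and this implies $G_y\ge g$.
Moreover, $T_y$ is within $2\Delta$ of $R$ or of $T_j$ for some $j>y$.
By \eqref{eq:anti}, the first case has probability at most $10\Delta^hq$.
For the second case, fix $j>y$ and condition on all bits before candidate $j$.
The event $T_y\ge\tau-2\Delta$ is then determined, and it has probability at most $q$.
On this event, $|T_j-T_y|\le2\Delta$ confines $Z_j$ to an interval of length $4\Delta$ inside $[-s_j-1,\infty)$.
By \eqref{eq:tail} and \eqref{eq:anti}, this has conditional probability at most $10\Delta^ha^{-s_j-2}\le40\Delta^hw_j$.
Summing over $j$ and using $W\ge1$,
\begin{equation}\label{eq:tie}
\Pr[|D|\le2\Delta]\le50\Delta^hWq .
\end{equation}

Now let $\ell=\lceil\log_2(4W)/h\rceil$, so that $a^\ell\le1/(4W)$.
By \eqref{eq:up}, we have $G_y\ge g+\ell+2$ with probability at least $(1-a)^{\ell+2}q$.
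In that case, as $4\Delta\le1$,
\[
T_y>\tau-2\Delta+\ell+1\ge\tau+\ell+2\Delta .
\]
Condition on the bits up to and including those of candidate $y$.
By \eqref{eq:tail}, some later candidate has $T_j\ge\ell$ with probability at most $\sum_ja^{\ell-s_j-1}\le2a^\ell W\le1/2$.
If none does, then $D>2\Delta$.
Hence
\begin{equation}\label{eq:clear}
\Pr[D>2\Delta]\ge\tfrac12(1-a)^{\ell+2}q .
\end{equation}
With $H=\log_2\frac1{1-a}$, we have $(1-a)^{-\ell-2}\le(1-a)^{-3}(4W)^{H/h}$.
So \eqref{eq:tie} and \eqref{eq:clear} imply \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In each case we apply Theorem~\ref{thm:main} to a mechanism with privacy parameter
\[
\eps_0=\big(\eps/(C\ln^C(1/\beta))\big)^{1/h}.
\]

For $d$ counting queries on $n$ records, add noise with density proportional to $\exp(-\eps_0\|z\|_\infty)$ \citep{ht10}.
This is $(\eps_0,0)$-DP.
The norm of the noise has a Gamma distribution with shape $d$ and scale $1/\eps_0$, so it is $O((d+\ln(1/\beta))/\eps_0)$ with probability $1-\beta$.
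Rounding and clipping the answer to $\{0,\dots,n\}^d$ makes the output set finite and at most doubles the error.
For selection with scores of sensitivity one, the exponential mechanism \citep{mt07} is $(\eps_0,0)$-DP and loses at most $2\ln(k/\beta)/\eps_0$ with probability $1-\beta$.
In both cases, take $\beta$ to be a small constant.

For the $(\eps,\delta)$ bound, choose $\beta=\Theta(\delta^{4/h})$ so that $\beta'$ is below both $\delta$ and the allowed failure probability.
The Gaussian mechanism \citep{dr14} with parameters $(\eps_0,\eps_0\beta/4)$ has error $O\big(\sqrt{d\ln(1/(\eps_0\beta))\ln(d/\beta)}/\eps_0\big)$ with probability $1-\beta$.
Round and clip as before.

For a statistical task, draw $n=\lceil2m/\eps_0\rceil$ samples and run the given algorithm on $m$ of them, chosen uniformly without replacement.
The result is $(\ln(1+(e-1)m/n),\ \delta_0m/n)$-DP \citep{bbg18}.
It is therefore $(\eps_0,\eps_0\beta/4)$-DP, and it is pure if $\delta_0=0$.
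Let $B$ be the set of incorrect outputs.
By Markov's inequality, the sample $x$ satisfies $p_x(B)\le\beta$ with probability at least $1-\beta$.
So the simulation fails with probability at most $\beta+\beta'$.
\end{proof}

\section{Details for Proposition~\ref{prop}}\label{app:eff}
Let $\mathcal A$ be the replicable algorithm.
Draw its coins $\sigma$ using Lemma~\ref{lem:dmoz} with $\zeta=\xi/4$.
Run $\mathcal A$ with these coins on $k$ disjoint batches of $m$ samples.
Let $y^\star$ be a most frequent output, and let $v$ be its multiplicity.
Run $\NM_\Delta$ on two candidates: ``release'', with score $\Delta(v-0.7k)$, and ``abort'', with score $0$.
Return $y^\star$ or $\bot$ accordingly.
Choose $\Delta=\Theta(\eps^{1/h})$ so that $\Delta\le1/4$ and $C_1\Delta^h2^{C_1}\le\eps$.
Choose $k=\Theta_\xi(\Delta^{-1}\log(1/\delta))$ with a large enough constant.

For privacy, condition on the bits that produce $\sigma$.
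Changing one record changes at most one of the $k$ outputs, so $v$ changes by at most one.
If $v>k/2+1$ on either neighbor, then $y^\star$ is the same on both, and Lemma~\ref{lem:nm}(b) applies with $W=2$.
Otherwise, Lemma~\ref{lem:nm}(a) shows that each run releases with probability at most $2a^{\Delta(0.2k-1)}\le\delta$.

For accuracy, call $\sigma$ good if some correct output has probability at least $0.9$ over the sample.
By replicability and Markov's inequality, at most a $10\rho$ fraction of coin strings have no output of probability at least $0.9$.
By correctness, at most a $2\rho$ fraction have an incorrect one.
Thus $\sigma$ is good except with probability $\xi/4+12\rho\,2^K$, which is at most $\xi/2$ for small enough $\rho$.
For good $\sigma$, Hoeffding's inequality shows that the correct output appears at least $0.8k$ times, except with probability $e^{-k/50}$.
It is then released except with probability $2a^{0.1\Delta k}$.
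By the choice of $k$, these two terms add up to at most $\xi/2$. \qed

\end{document}
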